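# Randomized voting with doubly logarithmically many value queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of electing one of $m$ alternatives when the agents' rankings are known, but their values can be learned only through a few queries per agent. Deterministic mechanisms need $\Omega(\log m)$ queries to achieve constant distortion, and it has been asked whether randomization helps. We show that it does. For every $\varepsilon>0$, a randomized mechanism achieves constant distortion with $\mathcal O(\log^\varepsilon m)$ queries. With $(\log\log m)^{\mathcal O(1)}$ queries, we obtain distortion $\mathcal O(\log\log m)$ for arbitrary valuations and constant distortion for approval valuations. We also prove that each of these guarantees requires $\Omega(\log\log m)$ queries.

## 1 Introduction

The distortion of a voting mechanism measures how much social welfare is lost because the mechanism does not see the agents' values (Procaccia and Rosenschein, 2006). Amanatidis et al. (2021) proposed to supplement the rankings with a few *value queries* per agent, and achieved constant distortion with $\mathcal O(\log^2 m)$ queries. The deterministic trade-off has since been studied closely. For constant $q$, the optimal distortion with $q$ queries is $\Theta(m^{1/q})$ (Amanatidis et al., 2022; Ebadian and Shah, 2025), and constant distortion requires $\Omega(\log m)$ queries (Caragiannis and Fehrs, 2024). The gap between $\log m$ and $\log^2 m$ is taken up in the recent preprint arXiv:2612.16854. Another, arXiv:2612.18390, considers a different, probabilistic form of cardinal information.

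Much less is known about randomized mechanisms. Amanatidis et al. (2021) asked whether they can reach similar distortion with fewer queries, and the survey of Anshelevich et al. (2021) also singles out this direction. Caragiannis and Fehrs (2024) obtained distortion $\mathcal O(\log m)$ with $\mathcal O(\log m)$ queries. We are not aware of a published mechanism that achieves constant distortion with $o(\log m)$ queries.

In this work, we answer the question. Our starting point is an idea of Chewi et al. (2021) from rejection sampling. To build an envelope for a monotone function, one need not locate its jumps: it suffices to know its values on a sparse grid whose gaps carry little mass. For a "cliff", which has a single jump, binary search over the grid takes doubly logarithmically many queries. A voter who approves a prefix of her ranking is such a cliff. The difficulty is that an election has many cliffs, in different orders, and the best alternative may lie in the unresolved gap of every one of its supporters. We show that, with suitably chosen grids, some other alternative is then certified to be nearly as good.

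We first treat approval elections, for which the query complexity of constant distortion turns out to be $(\log\log m)^{\Theta(1)}$. We then apply the result to arbitrary valuations.

## 2 Background on the query complexity of voting

### 2.1 Value queries

There are $n$ agents and $m$ alternatives. Agent $i$ has a known ranking and unknown values $v_i(b)\ge0$, which are nonincreasing along the ranking. No normalization is assumed. The *welfare* of $b$ is $\mathrm{SW}(b):=\sum_i v_i(b)$, and $\mathrm{OPT}:=\max_b\mathrm{SW}(b)$. A query $(i,b)$ returns $v_i(b)$.

**Definition 1.** A *$q$-query mechanism* makes adaptive, possibly random queries, at most $q$ to each agent on every execution, and outputs an alternative $\hat b$. Its *distortion* is the supremum of $\mathrm{OPT}/\mathbb E\,\mathrm{SW}(\hat b)$ over all $n$, all rankings and all consistent values.

Throughout, $m$ is larger than a suitable absolute constant.

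### 2.2 Envelopes for approval voters

In an *approval election* all values are $0$ or $1$. We then call the agents *voters* and the welfare the *score*. Voter $i$ approves the first $x_i\in\{0,\dots,m\}$ alternatives of her ranking.

A *grid* for voter $i$ is a set of at most $M$ alternatives. To *probe* her is to find, by binary search, the number $Y_i$ of grid points that she approves. This takes $\lceil\log_2(M+1)\rceil$ queries.

The outcome $y$ *certifies* every alternative ranked at or above the $y$-th grid point. The alternatives strictly between the $y$-th and $(y+1)$-th grid points form the *gap* $\Gamma_i(y)$, with the obvious conventions at the two ends. All other alternatives are disapproved. Thus a probe gives lower and upper envelopes for the valuation, which differ only on one gap.

## 3 Results for approval elections

Our results are summarized in Table 1.

**Table 1.** Queries per agent for randomized mechanisms. Here $\varepsilon\in(0,1)$ is fixed.

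| Valuations | Distortion | Queries | Theorem |
|---|---|---|---|
| approval | $\mathcal O(1)$ | $(\log\log m)^{\Theta(1)}$ | 2, 3 |
| arbitrary | $\mathcal O(\log\log m)$ | $(\log\log m)^{\Theta(1)}$ | 2, 3 |
| arbitrary | $\mathcal O(1/\varepsilon)$ | $\mathcal O(\log^\varepsilon m)$ and $\Omega(\log\log m)$ | 2, 3 |

### 3.1 Finding a widely approved alternative

All of our upper bounds derive from the following statement, which is proved in Appendix B.1.

**Theorem 1.** *For every integer $D\ge1$ there is a randomized procedure making $\mathcal O((\log D+\log\log m)^5)$ queries per voter with the following property. If some alternative has score at least $D$, then with probability at least $1/1000$ it returns an alternative with score at least $D/1000$.*

By the minimax theorem, we may assume that the election is drawn from a known prior. Let $a$ be a hidden alternative approved by a hidden set $S$ of $D$ voters. The procedure maintains a *catalogue* $\mathcal K$ of groups of voters, such that $S$ is partitioned into groups from $\mathcal K$. Initially the groups are singletons. It then repeats Algorithm 1, whose parameters are given in Appendix B.1.

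> **Algorithm 1.** One phase of the search.
>
> 1. Draw $t^\star$ uniformly from $\{1,\dots,T\}$.
> 2. For $t=1,\dots,t^\star-1$:
>    - (a) Give each voter a grid of posterior quantiles of $a$.
>    - (b) Draw a sparse random sample of groups from $\mathcal K$, and probe their members.
>    - (c) For each power of two $s\le D$, with probability $q_s$, probe each voter independently with probability $\varrho_s$.
> 3. Recompute the grids and probe every voter.
> 4. Merge groups which, under the posterior, tend to occur in $S$ together.

Step 2(c) ensures that the grids remain fine for the law of $a$ given a whole group. Step 2(b) ensures that one more sample of groups would reveal almost nothing about $a$ and $S$.

Substantial merging can occur in only $\mathcal O(\log D)$ phases. In a phase with little merging, most groups of $S$ can be inserted into a random sample without noticeably changing its law. We generate that sample by rejection sampling and resample the proposals. This preserves its law, but makes a constant fraction of the inserted voters certify $a$. Hence a typical sample already certifies a large score for some alternative.

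Several ingredients come from elsewhere:

- The Bayesian information analysis follows Russo and Van Roy (2016) and Bubeck et al. (2015).
- Stopping at a random time is the pinning device of Montanari (2008) and Raghavendra and Tan (2012).
- The merging rule is a variant of spread approximation (Alweiss et al., 2021; Kupavskii and Zakharov, 2024), used in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015).
- The insertion bound is a planted second moment calculation, as in Mossel et al. (2022).
- Generating a dependent process by thinning independent proposals is classical (Ogata, 1981).

### 3.2 A doubly logarithmic barrier

The cost of the binary search cannot be avoided. The next result is proved in Appendix B.2.

**Theorem 2.** *Every randomized $q$-query mechanism has distortion*
$$\Omega\Bigl(\sqrt{\frac{\log m}{2^q\log\log m}}\Bigr),$$
*even on approval elections. In particular, distortion $(\log m)^{o(1)}$ requires $q\ge(1-o(1))\log_2\log m$.*

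## 4 Application to arbitrary valuations

An agent together with a threshold defines an approval voter. Values that are tiny compared with $\mathrm{OPT}$ can be handled by a single random threshold, as in Benadè et al. (2021), and the remaining values span only a polylogarithmic range. This leads to the following result, proved in Appendix A.

**Theorem 3.** *For every integer $2\le\kappa\le\log_2m$ there is a randomized mechanism with $\mathcal O(\kappa(\log\log m)^8)$ queries per agent and distortion $\mathcal O(\log\log m/\log\kappa)$. On approval elections its distortion is $\mathcal O(1)$.*

The choices $\kappa=2$ and $\kappa=\lceil\log^{\varepsilon/2}m\rceil$ give the upper bounds in Table 1.

**Remark.** These are bounds on the number of queries. The mechanism is obtained from a finite zero-sum game, and we do not claim that it runs in polynomial time. We have not optimized the constants or the exponents.

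## 5 Conclusion and outlook

We showed that the logarithmic barrier for deterministic mechanisms disappears under randomization. For constant distortion on approval elections, and for distortion $\mathcal O(\log\log m)$ in general, the query complexity is polynomial in $\log\log m$.

We have not determined whether $(\log\log m)^{\mathcal O(1)}$ queries give *constant* distortion for arbitrary valuations. It would also be interesting to find the optimal exponent of $\log\log m$, and a computationally efficient mechanism.

## Appendix A. Details for arbitrary valuations

**Proof of Theorem 3.** Query every agent on her top alternative. Let $g$ be the least integer with $\kappa^g\ge C_0\ln m$, where $C_0$ is a large constant. Then $g=\mathcal O(\log\log m/\log\kappa)$ and $\kappa^g=\mathcal O(\log^2m)$.

*A known target.* Suppose that we are given $0<G\le\mathrm{OPT}$. We show how to find, with constant probability, an alternative of welfare at least $G/(8000g)$. If some top value is at least $G$, this is immediate.

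Otherwise put $u_j:=G\kappa^{-j}$, and run the procedure of Theorem 1 on each of the following elections. Every voter inherits the ranking of her agent.

- For $1\le j\le g$, election $E_j$ has voters $(i,l)$ with $1\le l\le\kappa$. Voter $(i,l)$ approves $b$ when $v_i(b)\ge lu_j$. We use $D=\lceil\kappa^j/(4g)\rceil$.
- In election $E_*$, voter $i$ approves $b$ when $v_i(b)\ge\theta_i$, where the $\theta_i$ are independent and uniform on $(0,u_g]$. We use $D=\lceil\kappa^g/4\rceil$.

We compute the welfare of each returned alternative with one more query per agent.

Let $b^\star$ be optimal. Suppose first that values of at least $u_g$ contribute $G/2$ or more to $\mathrm{SW}(b^\star)$. Then some range $[u_j,u_{j-1})$ contributes at least $G/(2g)$. The score of $b$ in $E_j$ is $\sum_i\min\{\kappa,\lfloor v_i(b)/u_j\rfloor\}$. It is at most $\mathrm{SW}(b)/u_j$ for every $b$, and at least $\kappa^j/(4g)$ for $b^\star$. So with probability at least $1/1000$ we obtain welfare at least $G/(4000g)$.

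Otherwise, values below $u_g$ contribute at least $G/2$. The score of $b$ in $E_*$ is a sum of independent indicators with mean $\sum_i\min\{1,v_i(b)/u_g\}$. By the Chernoff bound and the choice of $C_0$, with probability at least $1/2$ both of the following hold:

- The score of $b^\star$ is at least $\kappa^g/4$.
- Every $b$ with $\mathrm{SW}(b)<G/8000$ has score below $\kappa^g/4000$.

So with probability at least $1/2000$ we obtain welfare at least $G/8000$.

This takes $\mathcal O(\kappa(\log\log m)^6)$ queries per agent. We repeat it $\mathcal O(\log\log m)$ times, which reduces the failure probability to $1/\log m$.

*Finding the target.* Let $G_0$ be the maximum over $b$ of the total value for $b$ of the agents who rank it first. Then $G_0\le\mathrm{OPT}\le mG_0$, and we may assume $G_0>0$.

Call $k$ *successful* if the routine above, run with $G=2^kG_0$, finds welfare at least $G/(8000g)$. Regard $k=0$ as successful and $k=\lceil\log_2m\rceil+1$ as unsuccessful. Binary search finds a successful $k$ with $k+1$ unsuccessful, using $\mathcal O(\log\log m)$ trials. With probability $1-o(1)$, no trial with $G\le\mathrm{OPT}$ fails, and then $2^{k+1}G_0>\mathrm{OPT}$. Hence the distortion is $\mathcal O(g)$.

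In an approval election, all nonzero values lie in a single range. The routine then finds welfare at least $G/8000$ whenever $G\le\mathrm{OPT}$, with the same failure probability. A second binary search, with this stronger notion of success, gives constant distortion. The mechanism returns the best alternative that it has found. ∎

## Appendix B. Proofs of the complexity bounds

### B.1 Upper bound

We begin with some reductions. Query each voter on her top alternative, and discard those who approve nothing. If more than $mD$ voters remain, then $D$ of them certify the same alternative. So we may assume $n\le mD$. Set
$$N:=\max\{D,\lceil\log_2(mD+1)\rceil,N_0\},\qquad L:=\lceil\log_2N\rceil,$$
$$\delta:=N^{-10},\qquad T:=N^{33},\qquad M:=(L+1)\delta^{-2},\qquad\beta:=1/1500.$$
Here $N_0$ is a large absolute constant, and $o(1)$ refers to $N\to\infty$. There are at most $2^{N^2}$ sets $K$ of at most $D$ voters, and at most $2^{2N^2}$ partitions of such sets. For each $K$, the vector $x_K$ takes at most $2^{N^2}$ values.

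There are finitely many profiles $x$ and finitely many deterministic strategies. By the minimax theorem, it suffices to fix a prior on the profiles satisfying the hypothesis, and to give a strategy with $\mathcal O(L^5)$ queries per voter such that
$$\mathbb E\min\{D,\ \text{largest certified score}\}\ge D/500.\tag{1}$$
Indeed, a $[0,D]$-valued variable with this mean is at least $D/1000$ with probability at least $1/1000$.

For each $x$, fix an alternative $a=a(x)$ and a set $S=S(x)$ of exactly $D$ voters who approve it.

#### B.1.1 The parameters of a phase

The *history* consists of all coins and answers so far. At the start of a phase, it determines a catalogue $\mathcal K$ of nonempty sets of at most $D$ voters. The catalogue is *$\tau$-sparse*: for every $s$, each voter lies in at most $2^{\tau s}$ of its sets of size $s$. There is also a partition $\mathcal P\subseteq\mathcal K$ of $S$, determined by $x$ and the history. Initially, both consist of singletons and $\tau=0$.

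We run $20L$ phases. Lemma 6 will show that each phase increases $\tau$ by $\mathcal O(L)$, so $\tau=\mathcal O(L^2)$ throughout.

*Grids.* Let $I$ be an auxiliary uniform element of $S$, and let $K_I\in\mathcal P$ be its group. For a power of two $s\le D$, let $\mathsf E_s$ be the event $s\le|K_I|<2s$.

For voter $i$ and each $s$, consider the posterior law of $a$ given $\mathsf E_s$ and $I=i$, when it is defined. Take its $\delta^{-2}$ equally spaced quantiles along her ranking. Her grid is the union of these over $s$. It has at most $M$ points, and every gap has probability at most $\delta^2$ under each of these laws.

*Samples of groups.* A *site* is a pair $(h,K)\in\{1,\dots,D\}\times\mathcal K$. We order the sites by decreasing $h$, breaking ties in a fixed way. In Step 2(b), each site is independently *active* with probability
$$\rho_K:=\bigl(2^{\tau+1}(M+1)DT\bigr)^{-|K|}.$$
The *transcript* $W$ lists the active sites and their outcomes $Y_K$. Sparsity gives $\sum_{K\ni i}\rho_K\le1/(DT)$ for every $i$.

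*Samples of voters.* In Step 2(c), we use $\varrho_s:=\min\{1,8/(\beta s)\}$ and $q_s:=C_1s(\tau+1)/T\le1$, where $C_1$ is a large constant.

*Retirement.* The expected number of steps in which a given voter is selected is at most
$$Q:=1+\sum_sTq_s\varrho_s=\mathcal O(L(\tau+1)).$$
After $\lceil Q/\beta\rceil$ selections she is *retired* for the rest of the phase: her grid is empty, so probing her costs nothing. The selections are independent of $x$ given the history at the start of the phase. By Markov's inequality, at most $\beta D$ voters of $S$ retire in expectation.

On every execution, a voter therefore receives $\mathcal O(L^3)$ nontrivial probes per phase, and $\mathcal O(L^5)$ queries in total.

We now fix a phase. Let $\mathcal F$ be the history before step $t^\star$, and let $Y$ be the vector of all outcomes for the grids of that step. In Lemmas 4 and 5, we imagine that Step 2 is run for all $T$ steps, with $t^\star$ chosen independently.

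#### B.1.2 The gaps have small mass

For a group $K$, call $i\in K$ *exposed* if
$$\Pr\bigl(a\in\Gamma_i(y)\mid K\in\mathcal P,\ \mathcal F\bigr)>\delta\qquad\text{at }y=Y_i.$$

**Lemma 4.** *The expected number of exposed members of the groups in $\mathcal P$ is at most $29\beta D$.*

**Proof.** Retired voters contribute at most $\beta D$. Let $X(K)$ be the set of exposed members of $K$ who are not retired. It suffices to show that $\Pr(I\in X(K_I)\mid\mathsf E_s)\le28\beta$ for each $s$.

Condition on $\mathsf E_s$ and $\mathcal F$, and write $K=K_I$. Let $\nu$ be the law of $(K,I)$, and let $d(i):=\nu(I=i)$. Given $K$, the voter $I$ is uniform in $K$ and independent of everything else. By the choice of grids and Markov's inequality, for every $i$ and every fixed value of $Y$,
$$\nu\bigl(\{K:i\in X(K)\}\mid I=i\bigr)\le\delta.\tag{2}$$

Let $A$ contain each voter independently with probability $\varrho:=\varrho_s$, and put $V:=(A,Y_A)$. Let $\mathcal I$ be the mutual information between $K$ and $V$ given $I$. Draw $(\tilde K,\tilde I)$ from the law of $(K,I)$ given $V$, independently of everything else.

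For probability measures $\mu,\mu'$ and a set $F$, the variational formula for relative entropy gives $\mu'(F)\le\mathrm{KL}(\mu'\|\mu)+2\mu(F)$. We apply this conditionally on $(\tilde I,Y,A)$. For any families of groups $F(i,Y,A)$, we get
$$\Pr\bigl(\tilde K\in F(\tilde I,Y,A)\bigr)\le\mathcal I+2\,\mathbb E\max_i\nu\bigl(F(i,Y,A)\mid I=i\bigr).\tag{3}$$

Put $X(K,i):=\{j\in X(K):d(j)\le d(i)\}$, and let $\mathcal E(K,i)$ be the event $|X(K,i)\cap A|\ge\varrho\beta s/2$. If $|X(K)|\ge2\beta s$, then at least $\beta s$ members $i$ of $K$ have $|X(K,i)|\ge\beta s$. For each of them, $\mathcal E(K,i)$ has probability at least $1/2$ by Chebyshev's inequality. Since $\mathcal E(K,I)$ is determined by $(K,I,V)$,
$$\frac\beta4\Pr\bigl(|X(K)|\ge2\beta s\bigr)\le\Pr\bigl(\mathcal E(K,I)\bigr)=\Pr\bigl(\mathcal E(\tilde K,\tilde I)\bigr).\tag{4}$$

Call $j$ a *partner* of $i$ if $\nu(j\in K\mid I=i)>N^{-3}$. Each voter has at most $N^4$ partners. The event $\mathcal E(\tilde K,\tilde I)$ implies one of the following three events.

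*(a) $|X(\tilde K)|\ge\beta^3s$.* By (2) and (3), $\Pr(\tilde I\in X(\tilde K))\le\mathcal I+2\delta$. Since $\tilde I$ is uniform in $\tilde K$ given $(\tilde K,Y)$, event (a) has probability at most $2\beta^{-3}(\mathcal I+2\delta)$.

*(b) $X(\tilde K,\tilde I)$ contains a partner of $\tilde I$.* We have $\nu(K,i)=\nu(K,j)$ for $i,j\in K$. So if $d(j)\le d(i)$, then (2) gives
$$\nu\bigl(\{K:j\in X(K)\}\mid I=i\bigr)\le\delta\,d(j)/d(i)\le\delta.$$
By (3), event (b) has probability at most $\mathcal I+2N^4\delta$.

*(c) $|X(\tilde K)|<\beta^3s$, and $X(\tilde K)\cap A$ contains at least $\varrho\beta s/2$ non-partners of $\tilde I$.* Fix $i$ and $Y$, and consider the $\nu(\cdot\mid I=i)$-mass of the groups with this property, as a function of $A$. Its mean is at most $2\beta^2$ by Markov's inequality.

Changing whether a non-partner $j$ lies in $A$ changes this mass by at most $\nu(j\in K\mid I=i)$, and partners have no effect. The squares of these bounds sum to at most $N^{-3}D\le N^{-2}$. By McDiarmid's inequality, the mass exceeds $3\beta^2$ with probability at most $\exp(-2\beta^4N^2)$. There are at most $2^N$ voters, so a union bound and (3) show that event (c) has probability at most $\mathcal I+6\beta^2+o(1)$.

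Substituting into (4), we obtain
$$\Pr(I\in X(K))\le2\beta+\Pr\bigl(|X(K)|\ge2\beta s\bigr)\le26\beta+\mathcal O(\mathcal I)+o(1).$$

Finally, we average over $\mathcal F$. Given $\mathsf E_s$, sparsity bounds the entropy of $K$ given $I$ by $2s(\tau+1)$. Each step reveals a sample $V$ with probability $q_s$. The chain rule therefore gives $Tq_s\,\mathbb E[\mathcal I\mid\mathsf E_s]\le2s(\tau+1)$, that is, $\mathbb E[\mathcal I\mid\mathsf E_s]\le2/C_1$. Taking $C_1$ large completes the proof. ∎

#### B.1.3 One more sample reveals little

Given $\mathcal F$, call an outcome $y$ of $K$ *quiet* if the law of $W$ given $Y_K=y$ is within total variation distance $\delta$ of the law of $W$. Let $\Xi:=(a,\mathcal P,x_S)$.

**Lemma 5.** *(i) Given $\mathcal F$, consider the total variation distance between the law of $(\Xi,W)$ and the product of its marginals. Its expectation is $\mathcal O(\delta)$.*

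*(ii) With probability $1-\mathcal O(\delta)$, the outcome $Y_K$ is quiet for every $K\in\mathcal P$.*

**Proof.** The entropy of $\Xi$ is $\mathcal O(N^2)$. By the chain rule, the information that $W$ gives about $\Xi$ at a uniformly random step is $\mathcal O(N^2/T)$. Pinsker's inequality gives (i).

For (ii), fix $K\in\mathcal K$. Let $\pi_t$ be the posterior of $x_K$ before step $t$, and let $O$ be everything observed in that step. At the true value of $x_K$, put
$$\ell_t:=\frac{\pi_{t+1}(x_K)}{\pi_t(x_K)}=\frac{\Pr(O\mid x_K)}{\Pr(O)},$$
where the probabilities are conditional on the past. The outcome $Y_K$ is a function of $x_K$ and the past. By Jensen's inequality,
$$\mathbb E\bigl[\ell_t^{-1/2}\mid\text{past},\,Y_K=y\bigr]\le\sum_O\sqrt{\Pr(O\mid Y_K=y)\Pr(O)}.$$
The right side is at most $\sqrt{1-\Delta^2}$, where $\Delta$ is the total variation distance between the two laws of $O$. Since $O$ contains $W$, it is at most $e^{-\delta^2/2}$ when $y$ is not quiet.

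Let $J_K$ count the steps at which $Y_K$ is not quiet. Since $\prod_t\ell_t\le1/\pi_1(x_K)$, iterating the bound gives
$$\mathbb E\bigl[\pi_1(x_K)^{1/2}e^{\delta^2J_K/2}\bigr]\le1.$$
Also $\mathbb E\,\pi_1(x_K)^{-1/2}\le2^{N^2/2}$. By the Cauchy–Schwarz inequality, $\mathbb E\,e^{\delta^2J_K/4}\le2^{N^2/4}$.

Summing over $K$ and applying Jensen's inequality, we get $\mathbb E\max_KJ_K=\mathcal O(N^2/\delta^2)$. Hence (ii) fails with probability at most $D\,\mathbb E\max_KJ_K/T=\mathcal O(\delta)$. ∎

#### B.1.4 Merging and insertion

In this subsection we condition on the history after Step 3, which includes $Y$. Put $r_K:=\delta^2\rho_K/D$. For a collection $\mathcal G$ of groups, write $r(\mathcal G):=\prod_{K\in\mathcal G}r_K$.

**Lemma 6.** *There is a rule which, except with probability at most $\delta$, splits $\mathcal P$ into nonempty blocks $\mathcal B_1,\dots,\mathcal B_H$ with the following properties.*

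*(i) For every $h$, every possible value $\mathcal B$ of $\mathcal B_h$, and every $\mathcal G$,*
$$\Pr\bigl(\mathcal G\subseteq\mathcal B_{h+1}\cup\dots\cup\mathcal B_H\mid\mathcal B_h=\mathcal B\bigr)\le r(\mathcal G).$$

*(ii) Adding to $\mathcal K$ the union of each possible block gives a $(\tau+\mathcal O(L))$-sparse catalogue.*

**Proof.** Call $\mathcal P$ *exceptional* if its posterior probability is below $\zeta:=\delta2^{-2N^2}$. This happens with probability at most $\delta$. Put $\mathcal Q_1:=\varnothing$ in that case, and $\mathcal Q_1:=\mathcal P$ otherwise.

To define $\mathcal B_h$, let $\sigma$ be the law of $\mathcal Q_h$ restricted to its nonempty values. While $\sigma\ne0$, do the following:

1. Choose a nonempty $\mathcal B$ maximizing $\sigma(\mathcal Q\supseteq\mathcal B)/r(\mathcal B)$.
2. Assign $\mathcal B_h:=\mathcal B$ to all remaining values $\mathcal Q\supseteq\mathcal B$.
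3. Delete those values from $\sigma$.

Then put $\mathcal Q_{h+1}:=\mathcal Q_h\setminus\mathcal B_h$, an empty collection staying empty. After at most $D$ rounds, nothing remains.

Property (i) is trivial if $\mathcal G$ meets $\mathcal B$. Otherwise it follows by comparing the maximizer $\mathcal B$ with $\mathcal B\cup\mathcal G$.

For (ii), compare $\mathcal B$ with $\{K\}$, where $K\in\mathcal B$. This shows that choosing $\mathcal B$ multiplies $\sigma(\mathcal Q\ni K)$ by at most $1-r(\mathcal B\setminus\{K\})$. That mass is at most $1$ at the start, and at least $\zeta$ as long as it is positive. Hence, in each round,
$$\sum_{\text{chosen }\mathcal B\ni K}r(\mathcal B\setminus\{K\})\le1+\ln(1/\zeta)\le N^3.$$
So the sum of $r(\mathcal B)$ over all chosen blocks whose union contains a given voter $i$ is at most $DN^3\sum_{K\ni i}r_K\le1$. A block whose union has size $s$ satisfies $r(\mathcal B)\ge2^{-(\tau+\mathcal O(L))s}$. This proves (ii). ∎

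Step 4 of Algorithm 1 passes to the catalogue in (ii). The new partition of $S$ consists of the unions of the blocks. If $\mathcal P$ is exceptional, we leave it unchanged and set $H:=0$.

Let $K_h$ be a largest group in $\mathcal B_h$, chosen by a fixed rule. Let $R$ be a fresh random set of active sites, and put $\Theta_h:=\{(k,K_k):h<k\le H\}$.

**Lemma 7.** *Given any possible value of $\mathcal B_h$, the laws of $R\cup\Theta_h$ and $R$ are within total variation distance $\delta$.*

**Proof.** For a set $G$ of sites, write $\rho(G)$ for the product of their activation probabilities. The likelihood ratio is $\mathbb E_\Theta[\mathbf 1\{\Theta\subseteq R\}/\rho(\Theta)]$, where $\Theta$ has the conditional law of $\Theta_h$. Let $\Theta'$ be an independent copy. By Lemma 6(i), the second moment of the ratio is
$$\mathbb E\frac1{\rho(\Theta\cap\Theta')}\le\mathbb E\sum_{G\subseteq\Theta}\frac{\Pr(G\subseteq\Theta')}{\rho(G)}\le\Bigl(1+\frac{\delta^2}D\Bigr)^D\le e^{\delta^2}.$$
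The distance is therefore at most $\frac12\sqrt{e^{\delta^2}-1}\le\delta$. ∎

#### B.1.5 Resampling the outcomes

We now condition on $\mathcal F$ only, so that $Y$ is random again. Define
$$p_K(y):=\Pr(Y_K=y),\qquad\nu_K(y):=\Pr(Y_K=y\mid K\in\mathcal P).$$
Call $y$ *usable* for $K$ if it is quiet and $\Pr(K\in\mathcal P,\,Y_K=y)>2^{-N^3}$. There are at most $2^{2N^2}$ pairs $(K,y)$. Together with Lemma 5(ii), this shows that all groups of $\mathcal P$ have usable outcomes with overall probability $1-\mathcal O(\delta)$.

Divide the usable outcomes of $K$ into at most $N^6$ *classes*, according to the pair
$$\bigl(\lfloor\log_2(1/p_K(y))\rfloor,\ \lfloor\log_2(1/\nu_K(y))\rfloor\bigr).$$

Let $\mathrm{cert}(K,b,y)$ be the number of $i\in K$ for which $y_i$ certifies $b$. For $K\in\mathcal P$ with $Y_K$ usable, let $f(K)$ be the average of $\mathrm{cert}(K,a,y')$ over all $y'$ in the class of $Y_K$. Put $f(K):=0$ if $Y_K$ is not usable.

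For any list of outcomes, let $\Lambda(\cdot)$ be the largest number of distinct voters certifying a common alternative, truncated at $D$. The bounds in the next two lemmas are averaged over $\mathcal F$.

**Lemma 8.** *We have*
$$\mathbb E\sum_{K\in\mathcal P}f(K)\ge0.24D,\qquad\mathbb E\max_{K\in\mathcal P}|K|\le0.09D+40\,\mathbb E\Lambda(Y).$$

**Proof.** Fix $K$ and condition on $K\in\mathcal P$. When $Y_K$ is usable, let $(a',Y')$ be a conditionally independent copy of $(a,Y_K)$ given the class of $Y_K$. By exchangeability,
$$c_K:=\mathbb E[\mathrm{cert}(K,a,Y');\ \text{usable}]=\mathbb E[\mathrm{cert}(K,a',Y_K);\ \text{usable}].$$

Fix $i\in K$. Given the class, she ranks $a$ at or above $a'$ with probability at least $1/2$. The outcome $Y'_i$ is consistent with approving $a'$. So on this event, $Y'_i$ certifies $a$ unless $a\in\Gamma_i(Y'_i)$.

If a gap has probability at most $\delta$ of containing $a$, then the same bound holds jointly with any one class. Summing over the classes gives
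$$\Pr\bigl(a\in\Gamma_i(Y_i'),\ \text{usable}\bigr)\le\Pr(i\text{ is exposed})+N^6\delta.$$
Thus $c_K\ge|K|/2-e_K$, where
$$e_K:=|K|\Pr(Y_K\text{ is not usable})+\sum_{i\in K}\Pr(i\text{ is exposed})+|K|N^6\delta.$$
By Lemma 4, $\mathbb E\sum_{K\in\mathcal P}e_K\le30\beta D=D/50$.

On each class, the law of $Y'$ is at most twice the uniform law. Therefore $\mathbb E\sum_{K\in\mathcal P}f(K)\ge\frac12(D/2-D/50)=0.24D$.

Next, $\mathrm{cert}(K,a',Y_K)\le\Lambda(Y)$, and at most $20$ groups of $\mathcal P$ have size above $D/20$. Summing the bound on $c_K$ over these groups shows that their expected total size is at most $40\,\mathbb E\Lambda(Y)+D/25$. Adding $D/20$ gives the second claim. ∎

**Lemma 9.** *We have $\mathbb E\sum_{h=2}^Hf(K_h)\le8\,\mathbb E\Lambda(Y)+o(1)$.*

**Proof.** Let $P$ be the law of $W$ given $\mathcal F$. We first construct a random map $\Psi$ on transcripts which preserves $P$.

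*Generating a transcript by rejection sampling.* Give each site $(h,K)$ an independent *proposal*. It has constant density $\rho_K$ on $\{0,\dots,M\}^K\times[0,1]$, and is blank with the remaining probability. This is possible because $\rho_K(M+1)^{|K|}\le1$.

Scan the sites in order. Accept a proposal $(y,u)$ if $u\le p_K(y\mid w)$, where $p_K(y\mid w)$ is the conditional probability of $Y_K=y$ given the transcript $w$ generated so far. An accepted site is declared active with outcome $y$. Given $w$, this happens with probability $\rho_Kp_K(y\mid w)$, so the result has law $P$.

*The map $\Psi$.* Given a transcript in the support of $P$, do the following:

1. Draw the proposals from their conditional law given the transcript. At an active site with outcome $y$, the proposal is $(y,u)$ with $u$ uniform on $[0,p_K(y\mid w)]$.
2. For each class $\mathcal C$ of $K$ with first index $j$, consider the box $\mathcal C\times[0,\min\{1,2^{1-j}\}]$. Draw an independent uniform point $(y',u')$ for every site and every box. If the proposal at a site lies in a box, replace it by the corresponding point.
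3. Scan the new proposals to obtain a new transcript.

The second operation preserves the law of the proposals, so $\Psi$ preserves $P$. Moreover, the output before a given site depends only on the input and the coins before that site.

*Inserting the groups of $S$.* Realize $W$ as the transcript of the fresh sample $R$ with the true outcomes $Y$. Let $W^+$ be the transcript of $R\cup\Theta_1$ with the same outcomes. By Lemma 7,
$$\mathbb E\Lambda(\Psi(W^+))\le\mathbb E\Lambda(\Psi(W))+\delta D=\mathbb E\Lambda(W)+\delta D\le\mathbb E\Lambda(Y)+\delta D.\tag{5}$$

Consider $2\le h\le H$ such that $K=K_h$ has a usable outcome $y=Y_K$. Let $(y',u')$ be the point drawn for the site $(h,K)$ and the class of $y$. Let $w$ and $w'$ be the parts of $W^+$ and $\Psi(W^+)$ before that site. Say that $h$ *fails* if
$$p_K(y\mid w)>2p_K(y)\qquad\text{or}\qquad p_K(y'\mid w')<p_K(y')/2.$$

We bound the probability of failure in three steps.

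1. The only sites inserted before $(h,K_h)$ are those of $\Theta_h$. Lemma 7 holds conditionally on $Y$ and $\mathcal B_h$, so we may replace $W^+$ by $W$ at a cost of $\delta$.
2. We enlarge the event by allowing any $K\in\mathcal P$ with a usable outcome in place of $K_h$. It now depends only on $\Xi$, $W$ and the coins of $\Psi$. By Lemma 5(i), we may take $W$ independent of $\Xi$, at an expected cost of $\mathcal O(\delta)$.
3. Given $K$, $y$ and $y'$, both $w$ and $w'$ now have the law of an initial segment under $P$. For a quiet outcome $z$, Bayes' rule gives $\mathbb E_P|p_K(z\mid w)/p_K(z)-1|\le2\delta$. Both $y$ and $y'$ are quiet, so each group contributes $\mathcal O(\delta)$.

Summing over the groups and over $h$, the probability that some $h$ fails is $\mathcal O(D^2\delta)$.

Suppose that $h$ does not fail, and let $j$ be the first index of the class of $y$. The proposal at $(h,K_h)$ has height at most $\min\{1,2^{1-j}\}$, so it is replaced by $(y',u')$. The replacement is accepted whenever $u'\le2^{-j-2}$.

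The event $u'\le2^{-j-2}$ has probability at least $1/8$, independently of $y'$, and $y'$ is uniform on the class. The groups $K_h$ are disjoint. Counting the voters who certify $a$, we obtain
$$\mathbb E\Lambda(\Psi(W^+))\ge\frac18\,\mathbb E\sum_{h=2}^Hf(K_h)-\mathcal O(D^3\delta).$$
Combining this with (5) proves the lemma. ∎

#### B.1.6 Proof of Theorem 1

In a given phase, let $U$ be the total size of the groups in $\bigcup_h(\mathcal B_h\setminus\{K_h\})$. Unless $\mathcal P$ is exceptional, each of its groups is either counted in $U$ or is one of $K_1,\dots,K_H$. Since $f(K)\le|K|$, Lemmas 8 and 9 give
$$0.24D\le\mathbb EU+\bigl(0.09D+40\,\mathbb E\Lambda(Y)\bigr)+8\,\mathbb E\Lambda(Y)+o(1).\tag{6}$$

Consider the potential $\sum_{K\in\mathcal P}|K|\log_2|K|$, which lies in $[0,DL]$. The group of every voter counted in $U$ at least doubles in size, and no group shrinks. So the potential increases by at least $U$ in the phase.

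Among the $20L$ phases, there is therefore one with $\mathbb EU\le D/20$. In that phase, (6) gives $48\,\mathbb E\Lambda(Y)\ge D/10-o(1)$. For $N_0$ large, this proves (1). ∎

### B.2 Lower bound

We use a tree of nested alternatives, similar to the layered profiles of Amanatidis et al. (2021, 2022), and hide the winner at a random level.

**Proof of Theorem 2.** Let $H$ be the largest integer with $(4H^3)^H\le m$, so that $H\asymp\log m/\log\log m$. We may assume that $H\ge32$ and $2^q\le H$. Put
$$k:=\bigl\lfloor\sqrt{H/2^q}\bigr\rfloor,\qquad\Delta:=4kH^2.$$

The voters are the leaves of a complete $\Delta$-ary tree of height $H$. Its internal vertices are alternatives, and we add dummy alternatives to reach $m$. Each voter ranks her ancestors first, in order of increasing height.

*The null election.* Give the voters independent types $Z_i\in\{0,\dots,H\}$, with $\Pr(Z_i\ge h)=H^{-2}\Delta^{-h}$ for $1\le h\le H$. If two or more voters below a vertex of height $h$ have type at least $h$, then all of these voters are *silenced*.

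A silenced voter approves nothing. Every other voter approves her ancestors of height at most $Z_i$. Thus every score is at most $1$.

Call $i$ *isolated* if, for every $1\le h\le H$, no other voter below her ancestor of height $h$ has type at least $h$. This event depends only on the other types, and it fails with probability at most $1/H$.

*The planted election.* Independently, choose $h$ uniformly from $\{2,\dots,H\}$ and a uniform vertex $b$ of height $h$. Call the voters of type $h-1$ below $b$ *candidates*. Let $k$ of the unsilenced candidates also approve $b$, or all of them if there are fewer than $k$.

The number of candidates is binomial with mean between $3k$ and $4k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/4$. An isolated voter is never silenced, so the expected number of silenced candidates is at most $4k/H$. Hence
$$\mathbb E\,\mathrm{OPT}\ge k/4-4k/H\ge k/8.$$

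*The mechanism rarely finds $b$.* Fix a deterministic $q$-query mechanism. Its runs on the two elections agree until it asks a candidate about $b$, so we consider the null run.

Fix $i$ and the other types, and suppose that $i$ is isolated. The valuations of the other voters then do not depend on $Z_i$. So the queries to $i$ follow a binary decision tree of depth at most $q$. Over all values of $Z_i$, they involve fewer than $2^q$ alternatives. Consequently,
$$\frac1{H-1}\sum_{h=2}^H\Pr\bigl(i\text{ is asked about her ancestor of height }h\mid Z_i=h-1\bigr)\le\frac1H+\frac{2^q}{H-1}.$$

Given $h$, a voter is a candidate with probability at most $\Delta^{h-H}\cdot H^{-2}\Delta^{1-h}=4k/n$. Summing over the voters, the two runs differ with probability $\mathcal O(k2^q/H)$.

The output of the null run is independent of $h$, so it equals $b$ with probability at most $1/(H-1)$. In the planted election, $b$ has score at most $k+1$, and every other score is at most $1$. The expected welfare of the mechanism is therefore at most $1+\mathcal O(k^22^q/H)=\mathcal O(1)$.

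Averaging over the coins extends this bound to randomized mechanisms. Their distortion is thus $\Omega(k)$, as claimed. ∎
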